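# Minimax Aggregation of Permutation Tests under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of aggregating $K$ permutation tests with an arbitrary joint law. Our benchmark, defined conditionally on the orbit of the data, asks the aggregate to retain a fraction $1-\beta$ of the power of each statistic against every alternative for which that statistic is most powerful. One randomized rule, a linear program on the ranks of the permutation array, is valid in finite samples and attains this benchmark up to factors $1-\varepsilon$ for every joint law. At fixed accuracy it needs $O(K/\alpha)$ permutations, an order that no rank-based rule can improve in general. When the statistics arrive sequentially, the benchmark is attained up to constant factors in the level and in $\beta$, with a trade-off that is sharp as $\beta\to0$. For Gaussian statistics with a signal along one of them, the rule attains the asymptotic detection boundary for every correlation matrix, and so does Bonferroni correction after pruning. In contrast, with polynomially many permutations, any fixed merging function can need a signal of size $(1-o(1))\sqrt{2\log K}$ where any diverging signal is detectable.

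## 1 Introduction

Combining many statistics has a cost, since each must clear a stricter threshold than it would alone. Bonferroni correction divides the level by $K$, and permutation calibration pays less when the statistics are dependent. Schrab, Shah, Gretton and Kim [16] prove that single-batch (SB) permutation calibration of a merging function improves on every worst-case calibration of the same function. This does not say which function to use, or what the best possible test achieves. They identify the lack of a minimax theory of aggregation as a central open problem. They also ask how the level should be spent when statistics arrive in a stream.

This paper answers both questions for an oracle benchmark, with no assumption on the dependence. The starting point is that the minimum p-value test rejects *all* the top rows of every column of the permutation array. Suppose that one of the statistics is the most powerful one. Given the unlabelled array, the observed row is then a mixture of uniform draws from the top rows of that column, so it suffices to reject *most* of them. This tolerance lets columns share their rejected rows, and it can remove almost the whole multiplicity cost.

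### 1.1 Contributions

- We characterize the minimal cost of aggregation, up to factors of two in the level and the tolerance, by a greedy pruning of rejection regions (Theorem 1).
- We give a polynomial-time rank-based rule that attains the minimal cost up to factors $1-\varepsilon$ (Theorem 2). The comparison is with all valid tests, including those that know the joint law and use the raw data.
- We give a sequential rule that learns its spending sequence, with a lower bound that matches as the tolerance tends to zero (Theorems 3 and 4).
- For Gaussian statistics with a signal along one of them, we attain the detection boundary for every correlation matrix (Theorem 5). No fixed merging function does so with polynomially many permutations (Theorem 6).

### 1.2 Related work

**Optimality of aggregation.** Meinshausen et al. [13] show that the Westfall–Young method [19] asymptotically matches an oracle p-value threshold under block dependence and sparsity. Birnbaum [5] treats admissibility for independent p-values, and Vovk et al. [18] treat it under worst-case dependence. Permutation scans are known to be first-order optimal for particular geometric classes [4]. Our guarantees hold for each joint law and against all tests.

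**Optimal tests for known models.** Most powerful permutation tests go back to Lehmann and Stein [12]. Writing a maximin test as a linear program is classical [11], and this approach has been developed for multiple testing with a specified model [8, 15]. Our program uses only ranks. It is valid because it treats rows symmetrically, as in full conformal prediction [17].

**Pruning and covering.** Addario-Berry et al. [1] compare maximum and averaging tests for general Gaussian classes. Scans are often thinned to a net that approximates every alternative [3]. Our pruned collection need not contain any statistic that is strongly correlated with the right one. The greedy construction resembles Feinstein's maximal codes [10]. The sequential results adapt the multiplicative update and the nested adversary of online covering [2, 7].

### 1.3 Organization

Section 2 defines the benchmark and Section 3 characterizes it. Sections 4 and 5 present the single-batch and sequential rules. Section 6 treats Gaussian statistics, and Section 7 discusses limitations. Proofs are in the appendices.

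### 1.4 Notation

We write $[K]=\{1,\dots,K\}$ and $\mu(\varphi)=\int\varphi\,d\mu$. A test is a function with values in $[0,1]$, read as a rejection probability. The standard normal survival function is $\bar\Phi$.

## 2 Setup and the minimax benchmark

### 2.1 Orbits and transformed arrays

Let a finite group act on the data $\mathbf X$, and consider the null hypothesis that the law of $\mathbf X$ is invariant. We condition on the orbit $\Omega$ of $\mathbf X$ and let $\mu$ be the uniform law on $\Omega$. Since $\mu$ is itself invariant, every valid level-$\alpha$ test satisfies $\mu(\varphi)\le\alpha$.

Put $Z_0=\mathbf X$ and $Z_b=g_b(\mathbf X)$, where $g_1,\dots,g_B$ are i.i.d. uniform transformations. Given the orbit, these variables are independent, with
$$Z_0\sim\nu,\qquad Z_1,\dots,Z_B\sim\mu,$$
and $\nu=\mu$ under the null. We use only this model, so $(\Omega,\mu)$ may be any probability space.

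Let $T^1,\dots,T^K$ be statistics and let $n=B+1$. Define the exact p-values, the ranks and the Monte Carlo p-values by
$$p_k(z)=\mu\{T^k\ge T^k(z)\},\qquad R_b^k=\sum_{i=0}^B\mathbf 1\{T^k(Z_i)\ge T^k(Z_b)\},\qquad \hat p_k=R_0^k/n .$$
The sets $A_k(s)=\{p_k\le s\}$ are called *tails*. Their empirical counterparts $W_k(j)=\{b:R_b^k\le j\}$ are called *windows*.

### 2.2 The benchmark

Call $T^k$ *efficient* for $\nu$ if $d\nu/d\mu$ is a non-increasing function of $p_k$. In that case $T^k$ gives the most powerful permutation test against $\nu$ at every level.

For example, suppose that two samples have density ratio proportional to $e^{\theta\psi_k}$ with $\theta>0$. Then the sum of $\psi_k$ over the tilted sample is efficient. This covers case-control logistic models with one causal marker among arbitrarily dependent markers.

**Definition 1.** Fix target levels $t=(t_1,\dots,t_K)$ and a tolerance $\beta\in[0,1)$. Let $a(t,\beta)$ be the smallest level $\mu(\varphi)$ of a test satisfying
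$$\nu(\varphi)\ge(1-\beta)\,\nu(p_k\le t_k)\quad\text{for all $k$ and all $\nu$ for which $T^k$ is efficient.}\tag{1}$$

The minimum exists by weak compactness of the set of tests. A scalar $t$ means that all targets equal $t$. The ratio $a(t,\beta)/t$ is then the effective number of tests, and it is at most $K$.

Say that $\varphi$ *covers $A$ up to $\beta$* if $\mu((1-\varphi)\mathbf 1_A)\le\beta\mu(A)$. Condition (1) holds exactly when $\varphi$ covers every tail $A_k(s)$ with $s\le t_k$ up to $\beta$. One direction follows by taking $\nu=\mu(\cdot\mid A_k(s))$, and the other is Lemma A.1. In particular, $a(t,0)=\mu(\min_kp_k\le t)$ is the level of the Westfall–Young test with threshold $t$.

### 2.3 Approximately efficient statistics

For $L\ge1$, call $T^k$ *$L$-efficient* for $\nu$ if $\nu\le L\nu'$ for some $\nu'$ for which $T^k$ is efficient. On a finite orbit, every alternative has this property for some $L$. The same benchmark governs these larger classes.

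**Proposition 1.** *Let $0\le\delta<1/2$. Let $a_L$ be the smallest level of a test with $\nu(\varphi)\ge\nu(p_k\le t_k)-\delta$ whenever $T^k$ is $L$-efficient for $\nu$. Then*
$$\tfrac12\,a(t,2\delta/L)\le a_L\le a(t,\delta/L).$$

The Westfall–Young test thus corresponds to $L=\infty$, where nothing is assumed about the quality of the statistics.

## 3 The cost of aggregation

To *prune* a finite list of sets with tolerance $\beta$, go through it in order. Retain a set if more than a fraction $\beta$ of its mass lies outside the sets already retained.

**Theorem 1.** *Let $0\le\beta'<\beta<1$. Prune a finite list with tolerance $\beta$, and let $U$ be the union of the retained sets $A_1,\dots,A_m$. Then $\mathbf 1_U$ covers every set in the list up to $\beta$. Every test $\varphi$ that covers them all up to $\beta'$ satisfies*
$$\mu(\varphi)\ge\Big(1-\frac{\beta'}\beta\Big)\mu(U),\qquad \mu(\varphi)\ge(\beta-\beta')\sum_{i=1}^m\mu(A_i).\tag{2}$$
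*In particular, on a finite orbit, prune the tails $A_k(s)$ with $s\le t_k$, in any order. Then $U=\bigcup_k\{p_k\le u_k\}$ for some $u_k\in[0,t_k]$, and*
$$a(t,\beta)\le\mu(U)\le2\,a(t,\beta/2),\qquad\sum_ku_k\le\frac2\beta\,a(t,\beta/2).$$

The theorem identifies when the cost is unavoidable. For example, suppose that each $A_k(t)$ has mass $t$, more than half of it outside the earlier ones. Then $a(t,\beta')\ge(\frac12-\beta')Kt$, so no test improves on Bonferroni by more than a constant factor.

It also shows that a weighted minimum p-value test is always nearly optimal. After pruning, even the union bound on its level loses only a factor of order $1/\beta$.

## 4 Single-batch aggregation

### 4.1 Procedure

A vector $x\in[0,1]^n$ assigns a rejection probability to each row. For integers $r=(r_1,\dots,r_K)$, let $v(r,\beta)$ be the minimum of $\sum_bx_b$ subject to
$$\sum_{b\in W_k(j)}(1-x_b)\le\beta\,|W_k(j)|\qquad\text{for all }k\in[K],\ j\le r_k.\tag{3}$$

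> **Algorithm 1.** Input: the rank array, a level $\alpha$ and a tolerance $\beta$.
> 1. Shuffle the rows uniformly at random.
> 2. Find the largest common value $\hat r\in\{0,\dots,n\}$ with $v(\hat r,\beta)\le\alpha n$, and a minimizer $x$.
> 3. Reject with the probability that $x$ assigns to the observed row.

Bisection requires $O(\log n)$ linear programs, each with $n$ variables and at most $Kn$ window constraints. No target level is supplied. For $\beta=0$, the algorithm is exactly the SB minimum test of [16].

### 4.2 Finite-sample validity

**Proposition 2.** *If the rows are exchangeable, Algorithm 1 rejects with probability at most $\alpha$.*

Indeed, given the shuffled array, the position of the observed row is uniform, and the entries of $x$ average to at most $\alpha$.

### 4.3 Minimax optimality

**Theorem 2.** *Let $\alpha,\beta,\varepsilon\in(0,1)$ and $t\le1/2$, and let $\mu$ and the statistics be arbitrary. Suppose that*
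$$a\big(t,(1-\varepsilon)\beta\big)\le(1-\varepsilon)\alpha .$$
*Whenever $T^k$ is efficient for $\nu$, Algorithm 1 satisfies*
$$\mathbb P(\text{reject})\ge(1-\beta)\,\mathbb P\big(\hat p_k\le(1-\varepsilon)t\big)-4\exp\Big(-\frac{\varepsilon^3\alpha n}{128K}\Big).$$
*If $T^k$ is only $L$-efficient, the bound holds with its first term replaced by $\mathbb P(\hat p_k\le(1-\varepsilon)t)-L\beta$.*

Thus every guarantee of the form (1) with a common target that any test can offer is also offered by Algorithm 1. It loses only the factors $1-\varepsilon$, the exponential remainder, and the replacement of $p_k$ by its Monte Carlo version.

### 4.4 The number of permutations

For fixed $\varepsilon$, the remainder is small once $B$ is a large multiple of $K/\alpha$. This order is necessary, even for arbitrarily strong signals.

**Proposition 3.** *Let the statistics be independent and continuous under $\mu$, and put $\nu_{k,s}=\mu(\cdot\mid A_k(s))$. Every level-$\alpha$ test based on the rank array satisfies*
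$$\limsup_{s\to0}\ \min_k\ \mathbb P_{\nu_{k,s}}(\text{reject})\le\alpha+\sqrt{\alpha B/K}.$$

## 5 Sequential aggregation

Suppose now that the statistics arrive one at a time and that a rejection is final. The sequential rule of [16] removes rows according to a spending sequence fixed in advance. The rule below removes them fractionally, and spends only when a window is insufficiently covered.

> **Algorithm 2.** Input: $\alpha,\beta,\gamma\in(0,1)$ and target ranks $r_1,r_2,\dots$.
> 1. Set $x=0$ and draw $\xi$ uniformly from $(0,1)$.
> 2. At stage $k$, visit $W_k(1),\dots,W_k(r_k)$ in turn. While the current window violates (3), increase each of its coordinates $x_b<1$ at rate $1-\gamma+\gamma x_b$.
> 3. If $\sum_bx_b$ reaches $\alpha n$, freeze $x$ permanently.
> 4. Reject as soon as $x_0\ge\xi$.

Let $a_k$ be the benchmark for the first $k$ statistics, and put
$$c(\gamma)=\frac1\gamma\log\frac1{1-\gamma}.$$

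**Theorem 3.** *If the rows are exchangeable, the probability that Algorithm 2 ever rejects is at most $\alpha$. Moreover, take $r_j=\lfloor(1-\varepsilon)t_jn\rfloor$, where $\varepsilon\in(0,1)$ and $t_j\le1/2$. Suppose that $T^k$ is efficient for $\nu$ and that*
$$c(\gamma)\,a_k\big(t,(1-\varepsilon)\gamma\beta\big)\le(1-\varepsilon)\alpha .$$
*Then*
$$\mathbb P(\text{reject by stage }k)\ge(1-\beta)\,\mathbb P\big(\hat p_k\le(1-\varepsilon)t_k\big)-4\exp\Big(-\frac{\varepsilon^3\alpha n}{128\,c(\gamma)\,k}\Big).$$

At each stage, the comparison is with the best test designed for exactly the statistics seen so far. With $\gamma=1/2$, early stopping and an unknown horizon cost a factor $2$ in the tolerance and $2\log2<1.39$ in the level. Neither factor depends on the number or order of the statistics.

The trade-off is sharp as $\beta\to0$.

**Theorem 4.** *Fix $\beta,\gamma\in(0,1)$ and $t\in(0,1/2]$. Consider a rule that knows $\mu$ and outputs tests $\varphi_1\le\varphi_2\le\cdots$. Assume that $\varphi_k$ is chosen before the later statistics are known and satisfies (1) for $T^1,\dots,T^k$. If $\mu(\varphi_k)\le C\,a_k(t,\gamma\beta)$ for all finite orbits, all streams and all $k$, then*
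$$C\ge\frac1\gamma\log\frac{1-\gamma\beta}{1-\gamma}.$$

## 6 Applications to Gaussian statistics

Definition 1 ranges over all monotone likelihood ratios. We now show that the resulting rules remain optimal in a parametric subfamily.

Let the statistics be the coordinates of a vector $Y$, let $\Sigma$ be any correlation matrix, and put
$$\mu=N(0,\Sigma),\qquad\nu_{k,\theta}=N(\theta\Sigma e_k,\Sigma).$$
The likelihood ratio is $e^{\theta Y_k-\theta^2/2}$, so $Y_k$ is efficient for $\nu_{k,\theta}$ when $\theta>0$. This model contains the combinatorial testing problems of [1], with $Y_k$ the standardized sum over the $k$th set.

Limits are taken along an arbitrary sequence of triples $(K,\Sigma,\theta_0)$ with $\theta_0>0$. Call $\theta_0$ *detectable* if there are tests, which may depend on $\Sigma$, whose level and maximal type II error over $\{\nu_{k,\theta}:k\in[K],\ \theta\ge\theta_0\}$ both tend to zero.

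### 6.1 The detection boundary

We also consider *two-batch pruning* at a target $t$. In a reference batch of $B$ null rows, prune the windows $W_k(\lceil tB/2\rceil)$, $k\in[K]$, with tolerance $\beta$ under the counting measure. Let $J$ index the retained columns. Compute $\hat p_j$ from a fresh batch of $B$ rows, and reject if $\min_{j\in J}\hat p_j\le\alpha/|J|$. The level is at most $\alpha$ by the union bound.

**Theorem 5.** *Fix $\alpha\in(0,1)$, $\beta\in(0,1/20)$ and $\eta>0$, and let $\theta_0$ be detectable. The following hold uniformly over $k\in[K]$ and $\theta\ge(1+\eta)\theta_0$.*

*(a) If $B/K\to\infty$, Algorithm 1 has power at least $1-\beta-o(1)$ against $\nu_{k,\theta}$.*

*(b) If $t=\bar\Phi((1+\eta/2)\theta_0)$ and $B\ge t^{-3}\log(2K)$, two-batch pruning has power at least $1-9\beta-o(1)$.*

*(c) There are deterministic sets $J\subseteq[K]$ for which the Bonferroni test $\min_{j\in J}p_j\le\alpha/|J|$ has power tending to one.*

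So for every correlation structure, a scan over a suitable subset of the statistics attains the detection boundary, including its leading constant. By (b), such a subset can be learned from the ranks of $e^{O(\theta_0^2)}\log(2K)$ null rows.

### 6.2 Fixed merging functions

The SB test with merging function $f$ computes $f_b=f(R_b^1/n,\dots,R_b^K/n)$ and rejects if $|\{b:f_b\le f_0\}|\le\alpha n$.

Let $K\to\infty$, and let $\theta_0\to\infty$ arbitrarily slowly. Let $\Sigma^{(j)}$ make $Y_j$ independent of the other coordinates, which have common correlation $\kappa=1/\theta_0$.

**Theorem 6.** *The signal $\theta_0$ is detectable for every $\Sigma^{(j)}$. However, fix $\alpha,\eta\in(0,1)$ and let $B\to\infty$ with $\log B=O(\log K)$. For any sequence of merging functions there are indices $j$ such that, under $\Sigma^{(j)}$, the SB test has power at most $\alpha+o(1)$ against $\nu_{j,\theta}$ with $\theta=(1-\eta)\sqrt{2\log K}$.*

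On this family, no fixed merging function improves to first order on the Bonferroni boundary $\sqrt{2\log K}$. Algorithm 1 succeeds at $2\theta_0$. Optimal adaptation to dependence therefore requires learning the merging function as well as its threshold.

## 7 Discussion

Our optimality statements concern alternatives for which one of the statistics is efficient, or within a factor $L$ of being so. Signals that require a combination of several statistics are covered only if that combination is added as a column, or through a larger $L$. Against arbitrary alternatives, a positive tolerance can lose power relative to the Westfall–Young test. Running both rules at level $\alpha/2$ keeps both guarantees at that level.

Two questions remain open. Theorem 5(b) can use far fewer than $K$ permutations, but its proof relies on Gaussian log-concavity, and we do not know which other dependence structures allow this. The sequential bounds also leave a gap at fixed $\beta$.

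## Appendix A: Technical lemmas

**Lemma A.1.** *Let $m$ be a finite measure and $p$ a real function. Suppose that $\varphi$ covers $\{p\le s\}$ up to $\beta$ under $m$ for all $s\le t$. Then, for every non-increasing $h\ge0$,*
$$\int_{p\le t}(1-\varphi)\,h(p)\,dm\le\beta\int_{p\le t}h(p)\,dm .$$

*Proof.* Each set $\{p\le t,\ h(p)>u\}$ is of the form $\{p\le s\}$ with $s\le t$, or is an increasing union of such sets. It is therefore covered up to $\beta$. Integrate over $u>0$. ∎

**Lemma A.2.** *Let $x$ and $\hat r$ be computed from the shuffled array, and suppose that (3) holds in column $k$ for all $j\le\hat r$. Let $x_0$ be the entry of the observed row. If $T^k$ is efficient, then $\mathbb Ex_0\ge(1-\beta)\mathbb P(R_0^k\le\hat r)$. If $T^k$ is $L$-efficient, then $\mathbb Ex_0\ge\mathbb P(R^k_0\le\hat r)-L\beta$.*

*Proof.* Let $d\nu/d\mu=h(p_k)$. Given the shuffled rows $z_1,\dots,z_n$, the observed row is in position $i$ with probability proportional to $h(p_k(z_i))$. This is a non-increasing function of its rank in column $k$. Lemma A.1 for the counting measure gives
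$$\mathbb E\big[(1-x_0)\mathbf 1\{R_0^k\le\hat r\}\big]\le\beta\,\mathbb P(R_0^k\le\hat r),$$
which proves the first claim.

If $\nu\le L\nu'$, the joint law of the rows is at most $L$ times their law under $\nu'$. The left side is then at most $L\beta$. ∎

**Lemma A.3.** *Suppose that $a(t,(1-\varepsilon)\beta)\le(1-\varepsilon)\alpha$ and that all $t_k\le1/2$. Put $r_k=\lfloor(1-\varepsilon)t_kn\rfloor$. For every law of $Z_0$,*
$$\mathbb P\big(v(r,\beta)>\alpha n\big)\le4\exp\big(-\varepsilon^3\alpha n/(128K)\big).$$

*Proof.* We may assume $\varepsilon^3\alpha n\ge128$, since otherwise the bound exceeds one. Let $\varphi$ attain the benchmark.

**Step 1: A feasible vector.** Start from $x_0=1$ and $x_b=\varphi(Z_b)$ for $b\ge1$. Define
$$M_k(s)=\sum_{b\ge1}\big(1-\varphi(Z_b)-\beta\big)\mathbf 1\{p_k(Z_b)\le s\},\qquad D_k=\sup_{s\le t_k}M_k(s)_+ .$$
Let $O_k$ count the rows $b\ge1$ with $R_b^k\le r_k$ and $p_k(Z_b)>t_k$.

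Consider a window $W_k(j)$ with $j\le r_k$. Almost surely, its rows $b\ge1$ with $p_k(Z_b)\le t_k$ form a set $\{b\ge1:p_k(Z_b)\le s\}$ for some $s\le t_k$. Hence (3) is violated by at most $D_k+O_k$.

Add mass $D_k+O_k$ to $x$ by filling coordinates up to one from the top of column $k$ downward. Each window of that column either becomes full or receives all the added mass, so it now satisfies (3). Doing this for every column gives
$$v(r,\beta)\le1+\sum_{b\ge1}\varphi(Z_b)+\sum_k(D_k+O_k).\tag{4}$$

**Step 2: The tail of $D_k$.** First replace $Z_1,\dots,Z_B$ by a Poisson process with intensity $B\mu$. Then $M_k$ has independent increments, and
$$\log\mathbb Ee^{\varepsilon M_k(s)}=B\int_{A_k(s)}\big(e^{\varepsilon(1-\varphi-\beta)}-1\big)\,d\mu .$$
For $s\le t_k$, convexity and the covering property bound the average of $e^{\varepsilon(1-\varphi-\beta)}$ over $A_k(s)$ by
$$e^{-\varepsilon\beta}\big\{1+(1-\varepsilon)\beta(e^\varepsilon-1)\big\}\le e^{-\varepsilon\beta}(1+\varepsilon\beta)\le1 .$$
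So $e^{\varepsilon M_k(s)}$ is at most the mean-one martingale $e^{\varepsilon M_k(s)}/\mathbb Ee^{\varepsilon M_k(s)}$. Ville's inequality gives $\mathbb P(D_k>y)\le e^{-\varepsilon y}$ for the Poisson process.

Now $D_k$ depends only on the points in $A_k(t_k)$, a set of mass $q\le1/2$. Given their number, these points have the same law in both models. The $\mathrm{Bin}(B,q)$ mass function is at most $(1-q)^{-1}$ times the $\mathrm{Poisson}(Bq)$ mass function [9]. In the original model, therefore,
$$\mathbb P(D_k>y)\le2e^{-\varepsilon y}.$$

**Step 3: The tail of $O_k$.** Draw $U_i$ uniformly between $\mu\{T^k>T^k(Z_i)\}$ and $p_k(Z_i)$. The variables $U_1,\dots,U_B$ are i.i.d. uniform. If $U_i\le t_k<p_k(Z_b)$, then $T^k(Z_i)\ge T^k(Z_b)$. Thus $O_k>0$ forces $|\{i:U_i\le t_k\}|\le r_k$.

Since $n\ge2/\varepsilon$, we have $r_k\le(1-\varepsilon/2)t_kB$. Chernoff's bound gives $\mathbb P(O_k>0)\le e^{-\varepsilon^2r_k/8}$. As $O_k\le r_k$, it follows that
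$$\mathbb P(O_k>y)\le e^{-\varepsilon^2y/8}.$$

**Step 4: Summation.** Steps 2 and 3 give $\mathbb Ee^{\varepsilon^2D_k/16}\le2\sqrt2$ and $\mathbb Ee^{\varepsilon^2O_k/16}\le2$. By the Cauchy–Schwarz and Jensen inequalities, whatever the dependence between columns,
$$\mathbb E\exp\Big(\frac{\varepsilon^2}{32K}\sum_k(D_k+O_k)\Big)\le3 .$$
The last sum in (4) therefore exceeds $\varepsilon\alpha n/4$ with probability at most $3e^{-\varepsilon^3\alpha n/(128K)}$.

By Chernoff's bound, $\sum_{b\ge1}\varphi(Z_b)$ exceeds $(1-\varepsilon/2)\alpha n$ with probability at most $e^{-\varepsilon^2\alpha n/8}$. Finally, $1\le\varepsilon\alpha n/4$. Substituting these three bounds into (4) proves the lemma. ∎

**Lemma A.4.** *Run Algorithm 2 without its step 3. After stage $k$, the total $\sum_bx_b$ is at most $c(\gamma)$ times the value $v(r,\gamma\beta)$ for the first $k$ columns.*

*Proof.* Let $y$ attain that value, and define
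$$\Psi=\sum_by_b\int_0^{x_b}\frac{du}{1-\gamma+\gamma u}\ \le\ c(\gamma)\sum_by_b .$$
Suppose that a window $W$ is being processed, and let $W^\circ=\{b\in W:x_b<1\}$. Then $\Psi$ grows at rate $\sum_{W^\circ}y_b$. The total $\sum_bx_b$ grows at rate
$$|W^\circ|-\gamma\sum_{b\in W}(1-x_b)\le|W^\circ|-\gamma\beta|W|\le|W^\circ|-\sum_{b\in W^\circ}(1-y_b)=\sum_{b\in W^\circ}y_b .$$
The first inequality holds because $x$ violates (3) on $W$, and the second because $y$ is feasible at tolerance $\gamma\beta$. Both quantities start at zero, so $\sum_bx_b\le\Psi$ throughout. ∎

## Appendix B: Proofs of the results in the main text

### B.1 Proof of Proposition 1

Let $\varphi$ cover the tails up to $\delta/L$, and let $\nu\le L\nu'$ with $T^k$ efficient for $\nu'$. Lemma A.1 gives $\nu((1-\varphi)\mathbf 1\{p_k\le t_k\})\le\delta$. This proves the upper bound.

Conversely, let $\varphi$ have the stated guarantee. Take a tail $A=A_k(s)$ of positive mass with $s\le t_k$. Put $E=A\cap\{\varphi<1/2\}$ and $w=\min\{1,L\mu(E\mid A)\}$. The law
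$$\nu=w\,\mu(\cdot\mid E)+(1-w)\,\mu(\cdot\mid A\setminus E)$$
is at most $L\mu(\cdot\mid A)$. Hence $w/2\le\nu(1-\varphi)\le\delta$. Since $2\delta<1$, we obtain $\mu(E\mid A)\le2\delta/L$. So the test $\mathbf 1\{\varphi\ge1/2\}$ covers the tails up to $2\delta/L$, and its level is at most $2\mu(\varphi)$. ∎

### B.2 Proof of Theorem 1

A discarded set is covered up to $\beta$ when it is examined, and a retained set is contained in $U$.

The sets $N_i=A_i\setminus\bigcup_{j<i}A_j$ partition $U$ and satisfy $\mu(N_i)>\beta\mu(A_i)$. Therefore
$$\mu(\varphi\mathbf 1_{N_i})\ge\mu(N_i)-\beta'\mu(A_i)\ge(1-\beta'/\beta)\,\mu(N_i)\ge(\beta-\beta')\,\mu(A_i).$$
Summing over $i$ gives (2).

For the last claim, take $\beta'=\beta/2$. Let $u_k$ be the mass of the largest retained tail of $T^k$, or zero if there is none. That tail equals $\{p_k\le u_k\}$. ∎

### B.3 Proof of Theorem 2

By Lemma A.3, we have $\hat r\ge\lfloor(1-\varepsilon)tn\rfloor$ outside an event of probability at most $4e^{-\varepsilon^3\alpha n/(128K)}$. When this inequality holds, $\hat p_k\le(1-\varepsilon)t$ implies $R_0^k\le\hat r$. Both claims now follow from Lemma A.2. ∎

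### B.4 Proof of Proposition 3

As $s\to0$, the law of the rank array under $\nu_{k,s}$ converges to its null law conditioned on $R_0^k=1$. The average of these limits over $k$ has density
$$\ell=\frac nK\sum_k\mathbf 1\{R_0^k=1\}$$
with respect to the null law. The null variance of $\ell$ is $B/K$. For a level-$\alpha$ test $\psi$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0[\psi\ell]\le\alpha+\mathbb E_0[\psi(\ell-1)]\le\alpha+\sqrt{\alpha B/K}.\qquad∎$$

### B.5 Proof of Theorem 3

The algorithm commutes with permutations of the rows, and the limiting vector $x$ has sum at most $\alpha n$. Under exchangeability, $\mathbb Ex_0\le\alpha$.

Apply Lemma A.3 to the first $k$ columns, with level $\alpha/c(\gamma)$ and tolerance $\gamma\beta$. Outside an event of the stated probability, $c(\gamma)v(r,\gamma\beta)\le\alpha n$. By Lemma A.4, the cap then does not interrupt the first $k$ stages.

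Finally, apply Lemma A.2 to the vector $x$ after stage $k$, with $\hat r=r_k$ if that stage was completed and $\hat r=0$ otherwise. ∎

### B.6 Proof of Theorem 4

Let $H$ be a large integer, and put
$$d_0=\lfloor H/(1-\gamma)\rfloor,\qquad d_1=\lceil H/(1-\gamma\beta)\rceil .$$
Let $\Omega$ contain a set $S$ of $\lceil(d_0-H)/(\gamma\beta)\rceil$ points and $M$ further disjoint groups of $d_0$ points. Add enough other points that $\mu(S)\le t$. Any finite set is an orbit of a cyclic group.

We treat the groups in turn. Let $D_{d_0}$ be the current group. For $d=d_0,d_0-1,\dots,d_1$, proceed as follows.

1. Add points of $S$ to $D_d$ to obtain a set $A_d$ of size $\lceil(d-H)/(\gamma\beta)\rceil$. This size is at least $d$ because $d\ge d_1$.
2. Present the statistic $\mathbf 1_{A_d}$. Its only nonempty tail of level at most $t$ is $A_d$.
3. If $d>d_1$, form $D_{d-1}$ by deleting a point of $D_d$ at which the current test is largest.

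The current test covers $A_d$ up to $\beta$, so $\sum_{D_d}(1-\varphi)\le(d-H)/\gamma+1$. Its average on $D_d$ is thus at least $z(d/H)-1/d$, where
$$z(y)=1-\frac1\gamma+\frac1{\gamma y}.$$
Put $y_0=1/(1-\gamma)$ and $y_1=1/(1-\gamma\beta)$, and note that $z(y_0)=0$. The tests are non-decreasing. Summing over the deleted points and over $D_{d_1}$, the final test has total at least
$$H\Big(\int_{y_1}^{y_0}z(y)\,dy+y_1z(y_1)\Big)-O(1)=\frac H\gamma\log\frac{y_0}{y_1}-O(1)$$
on each group.

In hindsight, reject on $S$ and on $H$ points of each final set $D_{d_1}$. This misses $d-H\le\gamma\beta|A_d|$ points of each $A_d$. The benchmark is therefore at most $(|S|+MH)/|\Omega|$. Let $M\to\infty$ and then $H\to\infty$. ∎

### B.7 Proof of Theorem 5

Detectability forces $\theta_0\to\infty$. Put
$$\rho=(1+\eta/2)^{-1},\qquad\sigma=\sqrt{1-\rho^2},\qquad s=\theta_0/\rho,\qquad t=\bar\Phi(s).$$
Write $Y=Y_k\Sigma e_k+Y^\perp$. The residual $Y^\perp$ is independent of $Y_k$ and has the same law under $\mu$ and $\nu_{k,\theta}$.

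**Step 1: From shifts to tails.** Let $\psi$ witness detectability. Define $\varphi(y)=\mathbb E\psi(\rho y+\sigma Y')$ with $Y'\sim\mu$. Then $\mu(\varphi)=\mu(\psi)\to0$.

Given $Y_k=u$, the vector $\rho Y+\sigma Y'$ has $k$th coordinate $N(\rho u,\sigma^2)$ and an independent residual with the null law. Its density with respect to $\nu_{k,\rho u}$ is thus at most $1/\sigma$. For $u\ge s$ we get
$$\mathbb E_\mu[1-\varphi(Y)\mid Y_k=u]\le\sigma^{-1}\nu_{k,\rho u}(1-\psi)=o(1),$$
uniformly in $k$ and $u$. So $\varphi$ covers all tails of level at most $t$ up to $o(1)$.

**Step 2: Part (a).** Let $t'=\max\{t,\alpha/(2K)\}$. By Step 1 or by the union bound, $a(t',\beta/2)\le\alpha/2$ eventually.

Under $\nu_{k,\theta}$, we have $Y_k-s\to\infty$ in probability, so $p_k/t'\to0$ in probability. Also $\mathbb E[\hat p_k\mid Z_0]\le p_k+1/n$ and $nt'\to\infty$. Hence $\mathbb P(\hat p_k\le t'/2)\to1$. Theorem 2 with $\varepsilon=1/2$ gives (a).

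**Step 3: The pruned set is small.** Put $\delta=\alpha\beta/32$, $r=\lceil tB/2\rceil$ and $W_k=W_k(r)$. Note that $tB\ge t^{-2}\log(2K)$. By Chernoff's bound and a union bound, the reference batch satisfies the following for all $k$, with probability tending to one:

- $W_k$ contains every row lying in $A_k(t/4)$, and all its rows lie in $A_k(t)$;
- $\sum_{b\in W_k}(1-\varphi(Z_b))\le2\delta tB\le4\delta r$;
- $\sum_b\varphi(Z_b)\le2\delta B$.

Apply (2) to the empirical measure, with $\beta'=4\delta\le\beta/2$. This gives $|J|r\le4\delta B/\beta$, so $|J|t\le\alpha/4$.

**Step 4: The pruned set covers the true tails.** There are at most $(2K)^{2/t}$ sets
$$E_{k,I}=A_k(t/4)\setminus\bigcup_{j\in I}A_j(t),\qquad k\in[K],\quad|I|\le1/t .$$
A set of mass above $2\beta t$ contains at most $\beta tB$ reference rows with probability at most $e^{-\beta tB/4}$. With probability tending to one, this happens for none of these sets.

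Each reference row in $E_{k,J}$ belongs to $W_k\setminus\bigcup_{j\in J}W_j$, which has at most $\beta r\le\beta tB$ elements. Hence $\mu(E_{k,J})\le2\beta t$ for all $k$. In other words, $U=\bigcup_{j\in J}A_j(t)$ covers each $A_k(t/4)$ up to $8\beta$.

**Step 5: Parts (b) and (c).** Fix such a set $J$. The complement of $U$ is convex. Marginals of log-concave functions are log-concave [14], so
$$g(u)=\mathbb P(u\Sigma e_k+Y^\perp\notin U)$$
is log-concave. Since $\mu(U)\le1/4$, there is $u_0\le0$ with $g(u_0)\ge1/2$.

Let $s'=\bar\Phi^{-1}(t/4)=s+o(1)$. We have $\mu(Y_k\le s'+1\mid Y_k\ge s')\to1$. Step 4 therefore provides $u_1\in[s',s'+1]$ with $g(u_1)\le9\beta<1/2$. Log-concavity now gives $g\le9\beta$ on $[u_1,\infty)$, and so
$$\nu_{k,\theta}(U)\ge1-9\beta-o(1).$$

On $U$, some $j\in J$ has $p_j\le t$. The second batch is independent and $tB\to\infty$. Thus this $j$ has $\hat p_j\le4t\le\alpha/|J|$ with probability tending to one, which proves (b).

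The Bonferroni test with exact p-values also rejects on $U$. Choosing a realization of $J$ as above and letting $\beta\to0$ sufficiently slowly proves (c). ∎

### B.8 Proof of Theorem 6

Under $\Sigma^{(j)}$, reject if $Y_j>\theta_0/2$ or if the average of the other coordinates exceeds $1/2$. That average has variance at most $\kappa+1/(K-1)\to0$. Its mean is at least one under $\nu_{k,\theta}$ for $k\ne j$ and $\theta\ge\theta_0$. Hence $\theta_0$ is detectable.

For the lower bound, draw $j$ uniformly and fix an integer $m$. Let $\mathbf R^k$ list the ranks of rows $0,\dots,m$ within the full column $k$. We show that these $m+1$ rows of ranks are asymptotically exchangeable.

**Step 1: Conditional laws.** Write each column $k\ne j$ as $\sqrt\kappa\,\zeta+\sqrt{1-\kappa}\,\zeta^k$, with independent standard normal vectors $\zeta,\zeta^k\in\mathbb R^n$. Given $\zeta$, the lists $\mathbf R^k$ for $k\ne j$ are i.i.d. with some law $F_\zeta$. The list $\mathbf R^j$ is independent of them, and its law $G$ does not depend on $\zeta$. Let $Q=\mathbb EF_\zeta$, which is the uniform law on lists of $m+1$ distinct ranks.

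**Step 2: The ratio $G/Q$.** Under the alternative, the likelihood ratio of column $j$ is
$$e^{\theta Y_j-\theta^2/2}=K^{(1-\eta)^2+o_P(1)}.$$
The set $\{G/Q>K^{1-\eta}\}$ has null probability at most $K^{-(1-\eta)}$. Since $(1-\eta)^2<1-\eta$, its $G$-probability tends to zero.

**Step 3: The ratio $Q/F_\zeta$.** We use Borell's reverse hypercontractive inequality [6] with exponents $1-2\kappa$ and $-1$. For $\kappa<1/2$ and a set $E\subseteq\mathbb R^n$ of standard Gaussian measure $w>0$, it states that
$$\mathbb E\Big[\mathbb P\big(\sqrt\kappa\,\zeta+\sqrt{1-\kappa}\,\zeta'\in E\mid\zeta\big)^{-1}\Big]\le w^{-1/(1-2\kappa)},$$
where $\zeta'$ is an independent copy of $\zeta$. Every list $i$ has $Q(i)\ge n^{-(m+1)}$, so
$$\mathbb E\big[Q(i)/F_\zeta(i)\big]\le n^{2\kappa(m+1)/(1-2\kappa)}=K^{o(1)}.$$
Put $\ell=G/F_\zeta$ and $\Lambda=K^{1-\eta/2}$. Markov's inequality and Step 2 give $\mathbb E\,G(\ell>\Lambda)\to0$.

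**Step 4: Near-exchangeability.** Given $\zeta$, the law of $(\mathbf R^1,\dots,\mathbf R^K)$ has density $K^{-1}\sum_k\ell(\mathbf R^k)$ with respect to $F_\zeta^{\otimes K}$. Truncating $\ell$ at $\Lambda$ bounds the total variation distance between these laws by
$$G(\ell>\Lambda)+\tfrac12\sqrt{\Lambda/K},$$
whose expectation tends to zero. Under $\mathbb EF_\zeta^{\otimes K}$, the values $f_0,\dots,f_m$ are exchangeable. So $V=|\{1\le b\le m:f_b\le f_0\}|$ satisfies, for each $\delta>0$,
$$\mathbb P\big(V\le(\alpha+\delta)m\big)\le\alpha+\delta+\frac1{m+1}+o(1).$$

**Step 5: Conclusion.** If the SB test rejects, at most $\alpha B$ of the rows $1,\dots,B$ have $f_b\le f_0$. These rows are exchangeable, so $V$ is hypergeometric given that count. Hoeffding's inequality yields
$$\mathbb P(\text{reject})\le\mathbb P\big(V\le(\alpha+\delta)m\big)+e^{-2\delta^2m}.$$
Let $K\to\infty$, then $m\to\infty$, then $\delta\to0$. The power averaged over $j$ is at most $\alpha+o(1)$, so the same bound holds for some $j$. ∎
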